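# Sensing-Constrained LQG Control: Guarantees and Limits Set by the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensing-constrained Linear-Quadratic-Gaussian (LQG) control, one chooses $k$ sensors from a given list together with a controller. The known guarantees for greedy selection degrade as the sensors become more accurate or more numerous. For plants with positive definite initial and process noise covariances, we give a guarantee that does not involve the sensors. We define a number $\kappa\in[1,\infty]$ from the plant alone, and present a randomized algorithm that attains a fraction $(1-\epsilon)/(2\kappa)$ of the optimal cost reduction. It is never worse than greedy selection and, for fixed $\epsilon$, is slower by only a logarithmic factor. Conversely, for every plant with rational data in which sensing affects the cost, it is NP-hard to exceed $1/(1+\kappa)$ by a constant on teams of copies of that plant, when time-varying vector sensors are allowed. For every rational $\kappa_0\ge2$, the constant $1/(2\kappa_0)$ is optimal over the plants with $\kappa\le\kappa_0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also give a necessary and sufficient control-level condition for $\kappa$ to be finite.

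## I. Introduction

A robot team or a networked plant often carries more sensors than it can power. Tzoumas, Carlone, Pappas and Jadbabaie [1] formulated the resulting choice as a joint design of sensing and LQG control. Let $g(\mathcal S)$ be the best cost achievable with sensor set $\mathcal S$, and $g^\star$ its minimum over sets of at most $k$ sensors. Their main theorem bounds the cost of the greedy set $\mathcal S_{\rm gr}$:

$$\frac{g(\mathcal S_{\rm gr})-g^\star}{g(\emptyset)-g^\star}\le e^{-\gamma_g}.\tag{1}$$

Here $\gamma_g$ is the supermodularity ratio of $g$, which we take over all nested pairs of sets, as in the journal version [2]. The lower bound on $\gamma_g$ in [1] contains the squared smallest eigenvalue of the error covariance with all sensors active. Adding one very accurate sensor to the list therefore makes it nearly zero. This paper asks what can be guaranteed for a given plant, whatever sensors are on offer.

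**Related work.** A first line of work analyzes *greedy selection* through approximate supermodularity [3], [4]. For dynamical systems, the closest results are the extension of (1) to sensor costs [2], and the estimation bounds of Chamon, Pappas and Ribeiro [5] and Kohara et al. [6]. Mussmann [7] recently bounded the residual error of greedy selection in static problems. The explicit bounds of [2], [5]–[7] all degenerate as the measurement noise vanishes. A second line rounds *convex relaxations* of static design problems [8], [9]. Its guarantees do not depend on the noise, but require a budget at least as large as the dimension. A third line proves *inapproximability* of the cost over the class of all plants [2], [10]. It does not say which plants are hard.

**Contributions.** We introduce the *redundancy ratio* $\kappa$ of a plant. Assuming positive definite noise covariances, we prove the following.

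- A randomized algorithm replaces the right side of (1) by $\min\{e^{-\gamma_g},\,1-(1-\epsilon)/(2\kappa)\}$ (Theorem 1). The plant may be unstable or time-varying, and the sensors are arbitrary. Greedy selection has no such guarantee (Proposition 1).
- The ratio $\kappa$ has explicit spectral bounds, and its finiteness is decided by where the zero control is suboptimal (Theorem 2).
- For each rational plant in which sensing affects the cost, $\kappa$ determines the best polynomial-time guarantee on its teams within a factor of two, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For scalar plants, among others, it does so exactly (Theorem 3, Corollary 2).
- Dynamics make the problem strictly harder. Over the plants with $\kappa\le\kappa_0$, for rational $\kappa_0\ge2$, it is NP-hard to attain the fraction $1/\kappa_0$ even with any fixed multiple of the budget (Theorem 3).

Horizon one is static experimental design, and our subject is longer horizons. Several of our tools are borrowed. We score sensors by their degrees of freedom for signal, a diagnostic from data assimilation [11]. The use of payoffs that share a total welfare, combined with no-regret learning, comes from [12]–[14], and the learning rule is multiplicative weights [15]. The hardness proof starts from Feige's proof system [16], follows the list-decoding step of Barman, Fawzi and Fermé [17], and uses Vandermonde vectors as in secret sharing [18]. The main new steps are a reduction from noisy to exact measurements along the Riccati recursion (Lemma 3), and a hardness construction that works inside any given plant (Lemma 6).

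**Notation.** Sets are written in calligraphic letters, and $\preceq$ is the positive semidefinite order. For $X,Y\succeq0$, the eigenvalues $\lambda_j(XY)$ are those of $Y^{1/2}XY^{1/2}$. They are nondecreasing in each argument. We set $1/\infty=0$.

## II. Sensing-Constrained LQG Control

*a) System:* The state $x_t\in\mathbb R^n$ obeys
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T.$$
The initial state is Gaussian with covariance $W_0$, and $w_t$ is zero-mean Gaussian with covariance $W_t$. **Throughout, we assume $W_t\succ0$ for all $t\ge0$.**

*b) Sensors:* Sensor $i\in\mathcal V$ outputs $y_{i,t}=C_{i,t}x_t+v_{i,t}$, where $v_{i,t}$ is zero-mean Gaussian with covariance $V_{i,t}\succ0$. The initial state and all noises are independent. Put $J_{i,t}=C_{i,t}^{\mathsf T}V_{i,t}^{-1}C_{i,t}$ and $J_t(\mathcal S)=\sum_{i\in\mathcal S}J_{i,t}$.

*c) Control policies:* Given $\mathcal S\subseteq\mathcal V$, the input $u_t$ may depend on the outputs of $\mathcal S$ up to time $t$. For $Q_t\succeq0$ and $R_t\succ0$, let $g(\mathcal S)$ be the minimum over such policies of
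$$\sum_{t=1}^T\mathbb E\left[x_{t+1}^{\mathsf T}Q_tx_{t+1}+u_t^{\mathsf T}R_tu_t\right].$$

**Problem 1 ([1]).** Find $\mathcal S\subseteq\mathcal V$ with $|\mathcal S|\le k$ that minimizes $g(\mathcal S)$, together with a policy attaining $g(\mathcal S)$.

The *value* of $\mathcal S$ is $F(\mathcal S)=g(\emptyset)-g(\mathcal S)$, and $F^\star=g(\emptyset)-g^\star$. The ratio $\gamma_g$ is the largest $\gamma\in[0,1]$ such that
$$F(\mathcal A\cup\{i\})-F(\mathcal A)\ge\gamma\,[F(\mathcal B\cup\{i\})-F(\mathcal B)]\quad\text{whenever }\mathcal A\subseteq\mathcal B,\ i\notin\mathcal B.$$
In this notation, (1) says $F(\mathcal S_{\rm gr})\ge(1-e^{-\gamma_g})F^\star$; see also [5, Theorem 1].

A *plant* $\mathcal P$ consists of $T$ and the matrices $A_t,B_t,W_t,Q_t,R_t$. The *team* $\mathcal P^m$ consists of $m$ independent copies of $\mathcal P$, with their costs added. A sensor of a team may involve several copies, as relative measurements do in formation control.

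## III. Joint Sensing and Control Design

### A. Separation and the Value of a Measurement

The Kalman covariances start from $\Sigma_{1|0}=W_0$ and satisfy
$$\Sigma_{t|t}=(\Sigma_{t|t-1}^{-1}+J_t(\mathcal S))^{-1},\qquad \Sigma_{t+1|t}=A_t\Sigma_{t|t}A_t^{\mathsf T}+W_t.\tag{2}$$
Write $P_t=\Sigma_{t|t}(\emptyset)$. Starting from $N_{T+1}=0$, define
$$\begin{gathered}S_t=Q_t+N_{t+1},\qquad M_t=B_t^{\mathsf T}S_tB_t+R_t,\qquad K_t=-M_t^{-1}B_t^{\mathsf T}S_tA_t,\\ \Theta_t=K_t^{\mathsf T}M_tK_t,\qquad N_t=A_t^{\mathsf T}S_tA_t-\Theta_t.\end{gathered}$$
The separation principle [1, Theorem 1 and Appendix B] states that applying $K_t$ to the Kalman estimate is optimal for every $\mathcal S$, and that
$$F(\mathcal S)=\sum_{t=1}^T\operatorname{tr}\big[\Theta_t(P_t-\Sigma_{t|t}(\mathcal S))\big].\tag{3}$$
We assume that some $\Theta_t$ is nonzero, since otherwise sensing does not affect the cost.

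Starting from $G_{T+1}=0$, define
$$G_t=\Theta_t+A_t^{\mathsf T}G_{t+1}A_t,\qquad \beta_t=\lambda_{\max}(G_tP_t),\qquad \alpha_t=\lambda_{\min}(G_tW_{t-1}).$$
The number $\beta_t$ is the largest value of a single noiseless scalar measurement at time $t$ (Lemma 2). It is also the largest squared Hankel singular value, at time $t$, of the system that maps the noise to $\Theta_t^{1/2}x_t$.

We use a second sequence as well. Let $\rho_t=\lambda_{\max}(P_{t+1}^{-1}A_tP_tA_t^{\mathsf T})<1$, and
$$\bar\beta_t=\lambda_{\max}(\Theta_tP_t)+\rho_t\bar\beta_{t+1},\qquad\bar\beta_{T+1}=0.$$
Since $A_t^{\mathsf T}P_{t+1}^{-1}A_t\preceq\rho_tP_t^{-1}$, backward induction gives $\beta_t\le\bar\beta_t$. We call the plant *aligned* if equality holds for all $t$.

### B. Scalable Sensing Design

Given weights $\omega_t\ge0$, define the *share* of a sensor $i\in\mathcal S$, and the total share, by
$$\phi_i(\mathcal S)=\sum_t\omega_t\operatorname{tr}[J_{i,t}\Sigma_{t|t}(\mathcal S)],\qquad D(\mathcal S)=\sum_{i\in\mathcal S}\phi_i(\mathcal S).$$
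Set $\psi_i(\mathcal S)=\phi_i(\mathcal S\cup\{i\})$ for $i\notin\mathcal S$, and $\psi_i(\mathcal S)=0$ for $i\in\mathcal S$.

To study larger budgets, we let the algorithm use $Lk\le|\mathcal V|$ sensors, where $L\ge1$ is an integer. The benchmark $F^\star$ always refers to $k$ sensors. Problem 1 is the case $L=1$.

**Algorithm 1 (Joint design).** *Input:* the plant, the matrices $J_{i,t}$, integers $k,L$, and $\epsilon,\delta\in(0,1)$.

1. Run Algorithm 2 with $\omega=\beta$, and again with $\omega=\bar\beta$.
2. Compute the greedy set of [1], by adding $k$ times the sensor that increases $F$ most.
3. Return the set $\widehat{\mathcal S}$ of largest value among these three, and the gains $K_t$.

**Algorithm 2 (Sensing design with weights $\omega$).**

1. Let $b=\max_i\phi_i(\{i\})$. If $b=0$, return $\emptyset$.
2. Set $\eta=\epsilon/4$, $H=\lceil3Lk\eta^{-2}\ln(2|\mathcal V|/\delta)\rceil$, and $p_i=1$ for all $i$.
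3. For $j=1,\dots,H$:
   - Draw $Lk$ sensors independently, with probabilities proportional to $p_i$.
   - Let $\mathcal S_j$ be the set formed by the first $Lk-1$ draws, and $\mathcal S_j^+$ the set formed by all draws.
   - Multiply each $p_i$ by $1+\eta\,\psi_i(\mathcal S_j)/b$.
4. Return the set of largest value among the singletons and the sets $\mathcal S_j^+$.

## IV. Performance Guarantees for Joint Sensing and Control Design

### A. Redundancy Ratio of a Plant

An *exact scheme* is a sequence $X=(X_1,\dots,X_T)$ of matrices, where $X_t$ has $r_t\ge0$ linearly independent rows. It supplies the *readings* $X_tx_t$ without noise. Its value $F(X)$ is given by (3), with the corresponding conditional covariances.

**Definition 1 (Redundancy ratio).** The redundancy ratio $\kappa$ of $\mathcal P$ is the least $c\ge1$ such that
$$\sum_t\beta_tr_t\le c\,F(X)\tag{4}$$
for every exact scheme $X$ on every team of $\mathcal P$. If there is no such $c$, then $\kappa=\infty$. Replacing $\beta$ by $\bar\beta$ defines $\bar\kappa$.

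The left side of (4) is the value the readings would have if each were aimed optimally at a separate copy. Neither ratio involves $\mathcal V$ or $k$, and the algorithm does not need to know them. Passing from $\mathcal P$ to one of its teams does not increase them.

### B. Performance Analysis for Algorithm 1

**Theorem 1 (Performance of Algorithm 1).**

1. *(Approximation quality)* The returned set has at most $Lk$ sensors. With probability at least $1-\delta$,
$$F(\widehat{\mathcal S})\ge(1-\epsilon)\max\left\{\frac{L}{(L+1)\kappa},\ \frac{L}{L+\bar\kappa}\right\}F^\star.\tag{5}$$
In particular, for $L=1$ and $F^\star>0$, with the same probability,
$$\frac{g(\widehat{\mathcal S})-g^\star}{g(\emptyset)-g^\star}\le\min\left\{e^{-\gamma_g},\ 1-\frac{1-\epsilon}{2\kappa},\ 1-\frac{1-\epsilon}{1+\bar\kappa}\right\}.\tag{6}$$
2. *(Running time)* After the $O(T)$ eigenvalue computations that give the weights, the algorithm uses $O\big(\epsilon^{-2}\log(2|\mathcal V|/\delta)\,Lk|\mathcal V|Tn^{2.4}\big)$ arithmetic operations.

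For comparison, greedy selection takes $O(k|\mathcal V|Tn^{2.4})$ operations [1]. The next result shows that no analysis of greedy selection can yield (6).

**Proposition 1 (Failure of greedy selection).** For every plant and every $k\ge2$, some team of that plant has a sensor list with $F^\star>0$ and $F(\mathcal S_{\rm gr})\le3F^\star/k$.

We now bound $\kappa$ and characterize when it is finite.

**Theorem 2 (Bounds and control-level condition for $\kappa$).**

1. With maxima taken over the times at which $\beta_t>0$, and division by zero read as $\infty$,
$$\kappa\le\max_t\frac{\lambda_{\max}(G_tP_t)}{\lambda_{\min}(G_tW_{t-1})},\qquad \kappa\le\max_t\frac{\lambda_{\max}(G_tP_t)}{\lambda_{\min}(\Theta_tP_t)}.\tag{7}$$
2. The ratio $\kappa$ is finite if and only if every $G_t$ is positive definite or zero. Equivalently, in the noiseless control problem started at any time $t$, the zero control is either strictly suboptimal from every nonzero state or optimal from every state.

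Since $G_T=\Theta_T$, this condition typically fails when there are fewer inputs than states. A time-varying sensor can exploit this by acting only at the last step. For stationary plants with time-invariant sensors, it suffices that $G_1\succ0$. This is the zero-control condition of [1, Theorem 4].

**Corollary 1 (Time-invariant sensors).** Suppose that $A,B,W,Q,R$ and the sensors do not depend on time, that $A$ is Schur stable, and that $W_0=P$, where $P=APA^{\mathsf T}+W$. If $G_1\succ0$, then Theorem 1 holds with $\kappa$ replaced by the finite number
$$\kappa'=\max_{1\le\tau\le T}\frac{\beta_1+\dots+\beta_\tau}{\alpha_1+\dots+\alpha_\tau}.$$
Moreover, $G_1$ converges to a matrix $G$ as $T\to\infty$. If $G\succ0$, then $\limsup_{T\to\infty}\kappa'\le\lambda_{\max}(GP)/\lambda_{\min}(GW)$.

### C. Optimality of the Guarantee

In this subsection the plant is fixed and has rational data. The input consists of a team, a list of rational sensors for it, and $k$. The sensors may be time-varying and vector-valued.

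**Theorem 3 (Limits on efficient algorithms).** Fix an integer $L\ge1$ and $\epsilon>0$.

1. For every rational plant, it is NP-hard to find, on its teams, at most $Lk$ sensors of value at least
$$\Big(\frac{L}{L+\kappa}+\epsilon\Big)F^\star.$$
2. For every rational $\kappa_0\ge2$, there is a rational plant with $n=2$ and $\kappa\le\kappa_0$ on whose teams it is NP-hard to find at most $Lk$ sensors of value at least
$$\Big(\frac{L}{(L+1)\kappa_0}+\epsilon\Big)F^\star.$$

Part 2 matches the first term of (5). Its plant, which depends on $\kappa_0$, $L$ and $\epsilon$, is close to a delay line. There, one initial reading lets all later readings be decoded a step earlier. Nothing similar happens at horizon one, where every plant is aligned and, for finite $\kappa$, the second term of (5) tends to one as $L$ grows.

Define the *threshold* of a plant as the supremum of the $c\ge0$ for which a randomized polynomial-time algorithm finds, on all its teams, at most $k$ sensors of value at least $cF^\star$ with probability at least $2/3$. Theorems 1–3 give the following.

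**Corollary 2 (Threshold of a plant).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The threshold of every rational plant lies in $[1/(2\kappa),\,1/(1+\kappa)]$. It is positive if and only if every $G_t$ is positive definite or zero. For aligned plants it equals $1/(1+\kappa)$.

## V. Examples

**Fully actuated plants.** Let $B_t=Q_t=R_t=W_t=I$, including $W_0$. Let the singular values of every $A_t$ lie in $[a_0,a_1]\subset(0,1)$. Then $P_t\preceq I/(1-a_1^2)$. The identity $G_t=Y_t-N_t$ of Appendix C gives $G_t\preceq a_1^2I/(1-a_1^2)$. Since $S_t\succeq I$, we also have $G_t\succeq\Theta_t\succeq a_0^2I/2$. Hence
$$\kappa\le\frac{2(a_1/a_0)^2}{(1-a_1^2)^2}$$
for every dimension and horizon.

**Scalar agents.** Every scalar plant is aligned, because $\beta_t=\Theta_tP_t+\rho_t\beta_{t+1}$. Consider a time-invariant scalar plant with $A=a$, $0<|a|<1$, $B\ne0$, $Q>0$, and stationary initial variance. Then $\Theta_t$ is nonincreasing in $t$, so the second bound in (7) gives $\kappa\le1/(1-a^2)$. Reading the state at all times gives $\kappa\ge\sum_tG_t/\sum_t\Theta_t$, which tends to $1/(1-a^2)$. Under the assumptions of Corollary 2, the threshold therefore tends to $(1-a^2)/(2-a^2)$ as $T\to\infty$.

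**Symmetric networks.** Let $A$ be constant and symmetric, and let $B,Q,R,W,W_0$ be multiples of the identity. The modes of $A$ decouple. For a mode with eigenvalue $a$, the scalar quantities $P_t$, $\Theta_t$ and $\rho_t$ are nondecreasing in $a^2$. One mode thus attains all the maxima defining $\beta_t$ and $\bar\beta_t$, and the plant is aligned.

## VI. Concluding Remarks

The redundancy ratio determines, within a factor of two, how well sensing and control can be designed efficiently for teams of a plant. As in [1], the guarantee concerns the reduction in cost, and does not bound $g(\widehat{\mathcal S})/g^\star$. The ratio can grow with the horizon, and our hard instances use extremely accurate time-varying sensors. The exact threshold of a general plant, and the threshold under time-invariant sensors, remain open.

## Appendix A: Preliminary Facts

By induction in (2), the covariances are nonincreasing in $\mathcal S$. Hence $F$ is nondecreasing and each $\phi_i$ is nonincreasing. Also $W_{t-1}\preceq\Sigma_{t|t-1}\preceq P_t$, for sensor sets and exact schemes alike. For either, put
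$$E_t=\Sigma_{t|t-1}-\Sigma_{t|t},\qquad d_t=\operatorname{tr}(\Sigma_{t|t-1}^{-1}E_t).$$
Let $\Lambda=\sum_t\operatorname{tr}(\Theta_tP_t)$, which bounds every value.

**Lemma 1 (Measurement update).** Write $\Sigma=\Sigma_{t|t-1}$. Then $E_t=\Sigma^{1/2}\Pi_t\Sigma^{1/2}$, where $0\preceq\Pi_t\preceq I$ and $\operatorname{tr}\Pi_t=d_t$. For a sensor set, $d_t=\operatorname{tr}[J_t(\mathcal S)\Sigma_{t|t}]$, so $D(\mathcal S)=\sum_t\omega_td_t$. For an exact scheme, $\Pi_t$ is an orthogonal projector of rank $r_t$, and every orthogonal projector arises from some $X_t$.

*Proof.* The first claim follows from $0\preceq\Sigma_{t|t}\preceq\Sigma$. For the second, take the trace of $(\Sigma^{-1}+J_t(\mathcal S))\Sigma_{t|t}=I$. For the third, Gaussian conditioning shows that $\Pi_t$ projects onto the range of $\Sigma^{1/2}X_t^{\mathsf T}$, and $\Sigma$ is invertible. ∎

**Lemma 2 (Value of the updates).** For sensor sets and exact schemes, $F=\sum_t\operatorname{tr}(G_tE_t)$, and
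$$\sum_t\alpha_td_t\le F\le\sum_t\beta_td_t,\qquad F\ge\sum_t\lambda_{\min}(\Theta_tP_t)\,d_t.\tag{8}$$
A single exact reading $c^{\mathsf T}x_t$ has value $c^{\mathsf T}P_tG_tP_tc/c^{\mathsf T}P_tc$, whose maximum over $c\ne0$ is $\beta_t$.

*Proof.* We have $P_1-\Sigma_{1|1}=E_1$, and for $t>1$,
$$P_t-\Sigma_{t|t}=A_{t-1}(P_{t-1}-\Sigma_{t-1|t-1})A_{t-1}^{\mathsf T}+E_t.$$
Substituting in (3) and collecting the terms in each $E_t$ gives the identity.

By Lemma 1, $\operatorname{tr}(G_tE_t)$ lies between $\lambda_{\min}(G_t\Sigma_{t|t-1})d_t$ and $\lambda_{\max}(G_t\Sigma_{t|t-1})d_t$. With $W_{t-1}\preceq\Sigma_{t|t-1}\preceq P_t$, this gives the first two inequalities.

For the third, the $t$-th term of (3) is at least $\lambda_{\min}(\Theta_tP_t)\,[n-\operatorname{tr}(P_t^{-1}\Sigma_{t|t})]$. The bracket is at least $d_t$, because $P_t^{-1}\preceq\Sigma_{t|t-1}^{-1}$.

Finally, a single reading has $E_t=P_tcc^{\mathsf T}P_t/c^{\mathsf T}P_tc$. ∎

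**Projection form.** The covariances depend on neither the controls nor the means, so we may set both to zero. Let $\mathcal Y_t$ be the linear span in $L^2$ of the measurements up to time $t$. With projections applied coordinatewise, (3) reads
$$F=\sum_t\big\|\operatorname{proj}_{\mathcal Y_t}(\Theta_t^{1/2}x_t)\big\|_{L^2}^2.\tag{9}$$
Thus $F$ is continuous in the joint covariance of states and measurements wherever the measurements have a nonsingular covariance. The readings of an exact scheme always do, since $(x_1,\dots,x_T)$ has a positive definite covariance.

## Appendix B: Proof of Theorem 1

Here $\omega$ is $\beta$ or $\bar\beta$, and $\kappa_\omega$ is $\kappa$ or $\bar\kappa$ accordingly.

**Lemma 3 (Exact schemes are the worst case).** If $\kappa_\omega<\infty$, then $D(\mathcal S)\le\kappa_\omega F(\mathcal S)$ for every sensor set.

*Proof.* Let $\nu_t=\omega_t/\kappa_\omega$ and $U_{T+1}=0$. For $\Sigma\succeq0$ define
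$$\begin{aligned}\Phi_t(\Sigma)&=\operatorname{tr}(\Theta_t\Sigma)+U_{t+1}(A_t\Sigma A_t^{\mathsf T}+W_t),\\ U_t(\Sigma)&=\sup_{0\preceq\Pi\preceq I}\Big\{\nu_t\operatorname{tr}\Pi+\Phi_t\big(\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}\big)\Big\}.\end{aligned}\tag{10}$$
We prove two claims by backward induction:

- (a) $U_t$ is a supremum of maps $\Sigma\mapsto c+\operatorname{tr}(\Gamma\Sigma)$ with $\Gamma\succeq0$.
- (b) Restricting $\Pi$ to orthogonal projectors does not change (10).

Claim (a) holds for $U_{T+1}$. If it holds for $U_{t+1}$, then $\Phi_t$ has the same form. Exchange that supremum with the one over $\Pi$. For each $\Gamma\succeq0$,
$$\begin{aligned}&\max_{0\preceq\Pi\preceq I}\big\{\nu_t\operatorname{tr}\Pi+\operatorname{tr}[\Sigma^{1/2}\Gamma\Sigma^{1/2}(I-\Pi)]\big\}\\&\qquad=\sum_j\max\{\nu_t,\lambda_j(\Gamma\Sigma)\}\\&\qquad=\max_{0\preceq\Pi\preceq I}\big\{\nu_t\operatorname{tr}\Pi+\operatorname{tr}[\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}\,\Sigma]\big\}.\end{aligned}$$
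Both equalities follow by diagonalization, since $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ and $\Gamma^{1/2}\Sigma\Gamma^{1/2}$ have the same eigenvalues. The first maximum is attained at a spectral projector, which proves (b). The last is a maximum of affine functions of $\Sigma$ with positive semidefinite coefficients, which proves (a).

Unrolling (10) shows that $U_1(W_0)$ is the supremum, over sequences $(\Pi_t)$, of
$$\sum_t\big[\nu_t\operatorname{tr}\Pi_t+\operatorname{tr}(\Theta_t\Sigma_{t|t})\big].$$
By (b), sequences of projectors suffice. These are exact schemes by Lemma 1, and for them the sum is $\sum_t\nu_tr_t+\Lambda-F(X)\le\Lambda$. A sensor set also yields an admissible sequence, whose sum is $D(\mathcal S)/\kappa_\omega+\Lambda-F(\mathcal S)$. This is therefore at most $\Lambda$. ∎

**Lemma 4 (Upper bounds on a competitor).** For all $\mathcal S,\mathcal O\subseteq\mathcal V$,
$$F(\mathcal O)\le D(\mathcal S)+\sum_{i\in\mathcal O}\psi_i(\mathcal S)\quad\text{if }\omega=\beta,\tag{11}$$
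$$F(\mathcal O)\le F(\mathcal S)+\sum_{i\in\mathcal O}\psi_i(\mathcal S)\quad\text{if }\omega=\bar\beta.\tag{12}$$

*Proof.* Let $\mathcal S'=\mathcal S\cup\mathcal O$, so that $F(\mathcal O)\le F(\mathcal S')$. Monotonicity gives $\phi_i(\mathcal S')\le\phi_i(\mathcal S)$ for $i\in\mathcal S$, and $\phi_i(\mathcal S')\le\psi_i(\mathcal S)$ for $i\in\mathcal O\setminus\mathcal S$. Since $F(\mathcal S')\le D(\mathcal S')$ by (8), we obtain (11).

For (12), mark the covariances of $\mathcal S'$ with a prime. Put $\Delta_t=\Sigma_{t|t}-\Sigma'_{t|t}\succeq0$ and
$$\ell_t=\operatorname{tr}[J_t(\mathcal O\setminus\mathcal S)\Sigma'_{t|t}],\qquad q_t=\operatorname{tr}(\Sigma_{t|t}^{-1}\Delta_t)=\operatorname{tr}\big[\big((\Sigma'_{t|t})^{-1}-\Sigma_{t|t}^{-1}\big)\Sigma'_{t|t}\big].$$
Define $q_t^-$ in the same way from the predicted covariances, so that $q_1^-=0$. The last expression for $q_t$, together with (2) and $\Sigma'_{t|t}\preceq\Sigma'_{t|t-1}$, gives $q_t\le q_t^-+\ell_t$.

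By the definition of $\rho_t$,
$$(1-\rho_t)A_t\Sigma_{t|t}A_t^{\mathsf T}\preceq(1-\rho_t)A_tP_tA_t^{\mathsf T}\preceq\rho_tW_t.$$
Hence $A_t\Sigma_{t|t}A_t^{\mathsf T}\preceq\rho_t\Sigma_{t+1|t}$, which is equivalent to $A_t^{\mathsf T}\Sigma_{t+1|t}^{-1}A_t\preceq\rho_t\Sigma_{t|t}^{-1}$. Therefore
$$q_{t+1}^-=\operatorname{tr}(A_t^{\mathsf T}\Sigma_{t+1|t}^{-1}A_t\Delta_t)\le\rho_tq_t.$$
Finally, $\operatorname{tr}(\Theta_t\Delta_t)\le\lambda_{\max}(\Theta_tP_t)\,q_t$. Unrolling the recursion for $q_t$ yields
$$F(\mathcal S')-F(\mathcal S)\le\sum_t\bar\beta_t\ell_t=\sum_{i\in\mathcal O\setminus\mathcal S}\phi_i(\mathcal S'),$$
and (12) follows. ∎

**Lemma 5 (Learning bound).** Suppose $b>0$, and let $\widehat D=\max\{b,\max_jD(\mathcal S_j^+)\}$. With probability at least $1-\delta$, every $i\in\mathcal V$ satisfies
$$\frac1H\sum_{j=1}^H\psi_i(\mathcal S_j)\le\frac{(1+\epsilon)\widehat D}{Lk}.$$

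*Proof.* Let $a_j$ be the mean of $\psi_i(\mathcal S_j)/b$ when $i$ follows the sampling distribution of round $j$. Let $c_j=D(\mathcal S_j^+)/(Lkb)$. Every share is at most $b$, so $a_j,c_j\in[0,1]$. Write $\mathbb E_j$ for expectation given the earlier rounds, and $\mu_j=\mathbb E_jc_j$.

Evaluate $\psi$ for each draw of round $j$ against the set formed by the other draws. The sum of these numbers is the total share, in $\mathcal S_j^+$, of the sensors drawn exactly once. It is thus at most $D(\mathcal S_j^+)$. The draws are exchangeable, so $\mathbb E_ja_j\le\mu_j$.

Convexity of the exponential gives
$$\mathbb E_je^{\eta a_j}\le e^{(e^\eta-1)\mu_j},\qquad\mathbb E_je^{-\eta c_j}\le e^{-(1-e^{-\eta})\mu_j}.$$
Apply Markov's inequality to the two resulting exponential supermartingales. With probability at least $1-\delta$, both of the following hold:
$$\eta\sum_ja_j\le(e^\eta-1)\sum_j\mu_j+\ln\frac2\delta,\qquad(1-e^{-\eta})\sum_j\mu_j\le\eta\sum_jc_j+\ln\frac2\delta.$$
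As $1+e^\eta\le3$, they imply $\eta\sum_ja_j\le\eta e^\eta\sum_jc_j+3\ln(2/\delta)$.

Round $j$ multiplies $\sum_ip_i$ by $1+\eta a_j\le e^{\eta a_j}$. It multiplies $p_i$ by at least $(1+\eta)^{\psi_i(\mathcal S_j)/b}$. Comparing the final $p_i$ with the final sum gives
$$\frac{\ln(1+\eta)}b\sum_j\psi_i(\mathcal S_j)\le\eta e^\eta\sum_jc_j+3\ln\frac{2|\mathcal V|}\delta\le\eta(e^\eta+\eta)\frac{H\widehat D}{Lkb}.$$
The last step uses the choice of $H$ and $b\le\widehat D$. For $\eta\le1/4$ we have $\eta(e^\eta+\eta)/\ln(1+\eta)\le(1+\eta)^3\le1+4\eta=1+\epsilon$. ∎

*Proof of part 1.* Consider the run of Algorithm 2 whose term in (5) is larger. If that term is zero, there is nothing to prove. If $b=0$, then $F\le D=0$ on all sets, and again there is nothing to prove.

Otherwise let $\widehat F$ be the value returned by this run. Lemma 3 and monotonicity give
$$\widehat D\le\kappa_\omega\widehat F,\qquad F(\mathcal S_j)\le\widehat F,\qquad D(\mathcal S_j)\le\kappa_\omega\widehat F.$$
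Let $\mathcal O$ be an optimal set of at most $k$ sensors. On the event of Lemma 5, some round $j$ has $\sum_{i\in\mathcal O}\psi_i(\mathcal S_j)\le(1+\epsilon)\kappa_\omega\widehat F/L$. Then (11) or (12) gives, respectively,
$$F^\star\le(1+\epsilon)\frac{(L+1)\kappa}{L}\widehat F\qquad\text{or}\qquad F^\star\le(1+\epsilon)\frac{L+\bar\kappa}L\widehat F.$$
This proves (5). Since $F(\widehat{\mathcal S})\ge F(\mathcal S_{\rm gr})$, inequality (6) follows from (1). ∎

*Proof of part 2.* Each of the $H$ rounds runs (2) for $O(|\mathcal V|)$ sets. Each run costs $O(Tn^{2.4})$ with fast matrix multiplication and inversion. The remaining steps fit within the same total bound. ∎

For rational inputs the algorithm also runs in polynomial bit time. Replace the weights by rational upper bounds within a factor $1+\epsilon$. This preserves Lemma 4 and loses only that factor in Lemma 3. All computed quantities then have polynomial length, and the draws can be simulated with exponentially small error.

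## Appendix C: Proofs of Theorem 2, Corollary 1 and Proposition 1

*Proof of Theorem 2.* The eigenvalues appearing in (8) are the same for a plant and its teams. Applying (8) with $d_t=r_t$ proves (7). In particular, $\kappa<\infty$ if every nonzero $G_t$ is positive definite.

Conversely, suppose $G_t\ne0$ and $G_tz=0$ for some $z\ne0$. By Lemma 2, the reading $z^{\mathsf T}P_t^{-1}x_t$ has value zero. Since $\beta_t>0$, no $c$ satisfies (4).

In the noiseless problem started at $x_t=x$, the optimal cost is $x^{\mathsf T}N_tx$. The zero control costs $x^{\mathsf T}Y_tx$, where $Y_{T+1}=0$ and $Y_t=A_t^{\mathsf T}(Q_t+Y_{t+1})A_t$. Subtracting the two recursions gives $Y_t-N_t=G_t$; for $t=1$ this identity appears in [1, Appendix E]. Thus the zero control is strictly suboptimal from $x$ exactly when $x^{\mathsf T}G_tx>0$. ∎

*Proof of Corollary 1.* We have $\Sigma_{2|1}\preceq P=\Sigma_{1|0}$. Recursion (2) is monotone and time-invariant, so $\Sigma_{t|t}$ is nonincreasing in $t$. By Lemma 1, so is $d_t$. With $d_{T+1}=0$ and $\omega=\beta$, summation by parts gives
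$$D(\mathcal S)=\sum_\tau(d_\tau-d_{\tau+1})\sum_{t\le\tau}\beta_t\le\kappa'\sum_t\alpha_td_t\le\kappa'F(\mathcal S).$$
This replaces Lemma 3, the only place where Appendix B uses the definition of $\kappa$. Also $\kappa'<\infty$, because $\alpha_1>0$.

The matrices $Y_t$ and $N_t$ depend only on $T-t$. They are nondecreasing in $T-t$, and bounded because $A$ is stable. Hence $G_t\to G$ as $T-t\to\infty$. For any $\zeta>0$, all but a bounded number of final times therefore satisfy $\beta_t\le\lambda_{\max}(GP)+\zeta$ and $\alpha_t\ge\lambda_{\min}(GW)-\zeta$. The exceptional terms are bounded, and enter only sums of length $T-O(1)$. Letting $T\to\infty$ and then $\zeta\to0$ proves the claim. ∎

*Proof of Proposition 1.* Choose $t$ with $\beta_t>0$, and a unit-variance reading of value $\beta_t$. On distinct copies it yields independent standard normal variables $\xi_0,\xi_1,\dots,\xi_{2k}$. All our sensors measure combinations of these variables at time $t$, and measure nothing at other times. By Lemma 2, $F/\beta_t$ is then the reduction in the total variance of the $\xi_j$. The list consists of:

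- one sensor measuring $\xi_0$ and $\xi_{2k}$, each with noise variance $1/(2k)$;
- $k$ sensors measuring $\xi_0+\theta\xi_j$, for $1\le j\le k$, with noise variance $\theta^4$;
- $k-1$ sensors measuring $\xi_j$, for $k<j<2k$, with noise variance $k-1$.

Greedy selection starts with the first sensor, the only one whose reduction exceeds one. After that, the reduction offered by a sensor of the second kind tends to $1/(2k+1)$ as $\theta\to0$. Each sensor of the third kind offers $1/k$. For small $\theta$, greedy selection therefore takes the third kind, and its total reduction is below $3-1/k$.

As $\theta\to0$, the $k$ sensors of the second kind together determine $\xi_0$ and all differences among $\xi_1,\dots,\xi_k$. Their reduction is thus at least $k-o(1)$. ∎

## Appendix D: Proof of Theorem 3

We use the following form of Feige's theorem [17, Proposition 3.2]. An instance consists of a regular $h$-uniform hypergraph $(\mathcal U,\mathcal E)$, label sets $\mathcal L$ and $\mathcal R$, and maps $\pi_{e,v}:\mathcal L\to\mathcal R$ for $v\in e\in\mathcal E$. Given a labeling of $\mathcal U$ by $\mathcal L$, two vertices of $e$ *agree* if their labels have the same image under these maps. For every fixed $h\ge2$ and $\delta_0>0$, and a large enough constant $|\mathcal R|$, it is NP-hard to distinguish two cases:

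- **Yes:** under some labeling, all vertices of every edge agree.
- **No:** under every labeling, at most a fraction $\delta_0$ of the edges contain two distinct vertices that agree.

**Lemma 6 (Hiding one scheme behind another).** Let $X$ and $Z$ be rational exact schemes on a rational plant $\mathcal P$, with $r_t$ and $s_t$ rows. Suppose that the stacked matrices form an exact scheme $(X,Z)$, and that $Ls_t\le r_t$ for all $t$. For every $\epsilon>0$, given sensors for $\mathcal P^m$ and a budget $k$, it is NP-hard to distinguish the following cases:

- some $k$ sensors have value at least $m[F(X,Z)-\epsilon]$;
- every set of at most $Lk$ sensors has value at most $m[F(X)+\epsilon]$.

*Proof.* *a) Constants.* The covariance of all readings of $(X,Z)$ has its eigenvalues in some interval $[c_0,c_1]\subset(0,\infty)$. The same holds when these readings are taken on every copy of a team. By continuity, we can fix a rational $\sigma>0$ such that adding independent noise of variance $\sigma^2$ to each reading lowers $F(X,Z)$ by at most $\epsilon/2$. Fix an integer $h\ge\max\{2,2\Lambda/\epsilon\}$, and put
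$$\zeta=\min\{1,\epsilon/(5\Lambda)\},\qquad\delta_0=\zeta^3/(Lh)^2.$$

*b) Construction.* Given a hypergraph instance of degree $\Delta$, set $k=|\mathcal U|$ and $m=k\Delta=h|\mathcal E|$. There is one copy $x^{e,v}$ for each pair $v\in e$. Let $\xi_t\in\mathbb R^{mr_t}$ stack the readings $X_tx_t^{e,v}$ of all copies.

For each $t$, number the triples $(e,c,j)\in\mathcal E\times\mathcal R\times\{1,\dots,s_t\}$ by $q=1,2,\dots$. Assign to the triple numbered $q$ the vector
$$a_{t,e,c,j}=(1,q,\dots,q^{mr_t-1})^{\mathsf T}.$$
For fixed $t$, any collection of at most $mr_t$ of these vectors is linearly independent. Its Gram determinant is a positive integer, and its entries have polynomial length. Its least singular value is therefore at least a computable number $\nu=2^{-\mathrm{poly}}$.

There is one sensor for each vertex $v$ and label $l$. At time $t$ it outputs:

1. the vector $\xi_t$, with noise covariance $\sigma^2I$;
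2. for each $e\ni v$ and $j\le s_t$, the scalar
$$a_{t,e,\pi_{e,v}(l),j}^{\mathsf T}\,\xi_t+\theta\,(Z_tx_t^{e,v})_j,$$
with noise variance $\theta^2\sigma^2$.

Here $\theta>0$ is a rational number of polynomial length such that
$$\theta\sqrt{c_1|\mathcal R|}\;\nu^{-1}\big(c_0^{-1/2}+\sqrt{Lk}/\sigma\big)\le\zeta.\tag{13}$$
The construction takes polynomial time.

*c) Yes instances.* Select the $k$ sensors given by the labeling. For fixed $t,e,j$, the $h$ outputs of type 2 have the same first term.

Take an orthogonal $h\times h$ matrix whose first $h-1$ rows are orthogonal to the all-ones vector, and apply it to the copies of each edge. The transformed copies are again independent copies of $\mathcal P$, and (9) is unchanged. Applied to the type 2 outputs, the first $h-1$ rows cancel the common term.

After division by $\theta$, we obtain the $Z$ readings of $h-1$ transformed copies per edge, with independent noises of variance $\sigma^2$. The type 1 output of one sensor supplies their $X$ readings with such noises as well. The value is thus at least
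$$m(1-1/h)[F(X,Z)-\epsilon/2]\ge m[F(X,Z)-\epsilon].$$

*d) No instances: few edges have agreement.* Select at most $Lk$ sensors, and let $\mathcal L_v$ be the set of selected labels at $v$. Call an edge $e$ *bad* if the sets $\pi_{e,v}(\mathcal L_v)$, $v\in e$, are not pairwise disjoint.

By regularity, $\sum_{v\in e}|\mathcal L_v|$ has mean at most $Lh$ over the edges. It exceeds $Lh/\zeta$ on at most a fraction $\zeta$ of them. Now label each vertex uniformly at random from its list, and arbitrarily if the list is empty. Each remaining bad edge contains an agreeing pair with probability at least $(\zeta/(Lh))^2$. By the choice of $\delta_0$, at most a fraction $2\zeta$ of all edges are bad.

*e) No instances: the outputs reveal little beyond $X$.* Let $\mathcal H_t$ be the span of $\xi_1,\dots,\xi_t$, all measurement noises, and the entire trajectories of the copies in bad edges. We show that every $y\in\mathcal Y_t$ of unit norm lies within distance $\zeta$ of $\mathcal H_t$.

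Write $y$ as a combination of outputs. For $\tau\le t$, let $f_{\tau,e,c,j}$ be the sum of the coefficients of the type 2 outputs that use $a_{\tau,e,c,j}$. Let $f'_\tau$ be the sum, over the selected sensors, of the coefficient vectors of their type 1 outputs. Put
$$o_\tau=\sum_{e,c,j}f_{\tau,e,c,j}\,a_{\tau,e,c,j}.$$
The coefficient of $\xi_\tau$ in $y$ is $o_\tau+f'_\tau$. Stack these vectors over $\tau$. Separating signal from noise, and applying Cauchy–Schwarz to the type 1 noise, we get
$$1=\|y\|^2\ge c_0\|o+f'\|^2+\frac{\sigma^2}{Lk}\|f'\|^2.$$
At time $\tau$ the selected sensors use at most $Lk\Delta s_\tau\le mr_\tau$ Vandermonde vectors. Hence
$$\nu\|f\|\le\|o\|\le c_0^{-1/2}+\sqrt{Lk}/\sigma.\tag{14}$$

Modulo $\mathcal H_t$, the variable $y$ is a combination of $Z$ readings on edges that are not bad. On such an edge, each $c\in\mathcal R$ is used by at most one vertex. The coefficient of $(Z_\tau x_\tau^{e,v})_j$ is therefore $\theta\sum_{c\in\pi_{e,v}(\mathcal L_v)}f_{\tau,e,c,j}$. These sums involve disjoint sets of at most $|\mathcal R|$ entries of $f$. So the combination has norm at most $\theta\sqrt{c_1|\mathcal R|}\,\|f\|$, which is at most $\zeta$ by (13) and (14).

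*f) No instances: the value.* Taking inner products with unit vectors of $\mathcal Y_t$, we obtain, for every random variable $z$,
$$\|\operatorname{proj}_{\mathcal Y_t}z\|\le\|\operatorname{proj}_{\mathcal H_t}z\|+\zeta\|z\|.$$
Hence $\|\operatorname{proj}_{\mathcal Y_t}z\|^2\le\|\operatorname{proj}_{\mathcal H_t}z\|^2+3\zeta\|z\|^2$.

Now use (9). With $\mathcal H_t$ in place of $\mathcal Y_t$, a copy in a bad edge contributes at most $\Lambda$. By independence, every other copy contributes $F(X)$. The value is thus at most
$$mF(X)+2\zeta m\Lambda+3\zeta m\Lambda\le m[F(X)+\epsilon].\qquad∎$$

Values can be computed in polynomial time, and a team of teams is a team. So if a pair $X,Z$ on any team of $\mathcal P$ satisfies the hypotheses of Lemma 6 and $F(X,Z)>0$, then every fixed fraction above $F(X)/F(X,Z)$ is NP-hard to attain on the teams of $\mathcal P$. It remains to exhibit such pairs.

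*Proof of part 1.* Fix $0<c<\kappa$. There is a scheme $X^0$ on some team with $\sum_t\beta_tr_t>cF(X^0)$. This follows from Definition 1 if $c\ge1$, and from a single best reading if $c<1$. By continuity we may take $X^0$ rational.

Let $X$ apply $X^0$ to $L$ disjoint such teams. Add $\sum_tr_t$ further copies. At each time $t$, let $Z$ take one reading on each of $r_t$ of them, using each further copy once. By Lemma 2, these readings can be chosen rational with values arbitrarily close to $\beta_t$. Then
$$F(X)=LF(X^0),\qquad F(X,Z)>(L+c)F(X^0).$$
The hypotheses of Lemma 6 hold, and $F(X)/F(X,Z)\le L/(L+c)$. Choosing $c$ so that $L/(L+c)<L/(L+\kappa)+\epsilon$ completes the proof. ∎

*Proof of part 2.* *a) The plant.* For rational $0<\mu\le1/\kappa_0$, take
$$A=\begin{pmatrix}0&\mu\\1-\mu&0\end{pmatrix},\qquad B=W_0=I,\qquad W_t=I-AA^{\mathsf T}\succ0\quad(t\ge1).$$
Then $P_t=I$. We arrange that $\Theta_t=\Theta:=\operatorname{diag}(\kappa_0-1,1)$ for all $t$. Going backward in time, choose a rational $s$ so large that
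$$Q_t=sI-N_{t+1}\succ0,\qquad R_t=s^2A\Theta^{-1}A^{\mathsf T}-sI\succ0.$$
Then $S_t=sI$ and $\Theta_t=s^2A^{\mathsf T}(sI+R_t)^{-1}A=\Theta$.

Backward induction shows that $G_t$ is diagonal and $G_t\preceq\operatorname{diag}(\kappa_0,1+\mu)$. It uses $(1-\mu)^2(1+\mu)\le1$ and $\mu^2\kappa_0\le\mu$. Thus $\beta_t\le\kappa_0$. Since $\kappa_0\ge2$, we have $\lambda_{\min}(\Theta P_t)=1$, and (7) gives $\kappa\le\kappa_0$.

*b) The schemes.* Write the state as $(z_t,z'_t)$, and let $\chi>0$ be rational. We use three groups of copies.

- On each of $L$ copies, $X$ reads $z'_t+\chi z_t$ at every time, and $Z$ reads $z'_1$.
- On each of $L^2$ copies, $X$ reads $z'_1$.
- For each $t=2,\dots,T-1$, $Z$ reads $z_t$ on a copy of its own.

The stacked rows are independent. Also $r_1=L+L^2$ and $s_1=L$, while $r_t=L$ and $s_t\le1$ for $t>1$. So Lemma 6 applies.

*c) Their values.* Keep $\Theta$ fixed and consider (9) at $\mu=0$. There $z'_t=z_{t-1}$, where $z_0:=z'_1$ and $z_0,\dots,z_T$ are independent standard normal variables. The readings remain linearly independent, so both values are continuous at $\mu=0$.

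At $\mu=0$, the scheme $(X,Z)$ determines $z_0,\dots,z_t$ by time $t$ on each copy of the first group, by successive substitution. Each such copy has value $\kappa_0T$. Each copy of the third group has value $(\kappa_0-1)+1$. Therefore
$$F(X,Z)\ge\kappa_0(LT+T-2).$$
As $\chi\to0$, the readings of $X$ on the first group tend to the independent variables $z_{t-1}$. These reveal only the second coordinate of the state, so $F(X)\to LT+L^2$.

Choose $T$ large, then $\chi$ small, then $\mu$ small. This gives
$$\frac{F(X)}{F(X,Z)}<\frac{L}{(L+1)\kappa_0}+\epsilon.\qquad∎$$
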